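# The Exact Error of the Highly Adaptive Lasso at Large Variation Norm Bounds

Claude

*Autonomous unpublished manuscript*

***Abstract*—The highly adaptive lasso (HAL) is tuned over a grid of variation norm bounds that extends to a perfect fit, but its theory concerns the bottom of that grid. We determine what happens higher up. In every fixed dimension $d\ge2$, with Gaussian noise, HAL begins to fit the noise when the bound reaches order $n/(\log n)^{d-1}$. On this scale we find the exact limits of its training error, of its $d$-way coefficients and of the distribution of its error at a new point. That error is asymptotically normal, with an explicit variance that ranges from zero to infinity along the path. Once the bound is rescaled, the limits do not depend on the dimension, the covariate density or the regression function. We also show that there are bounds at which HAL is consistent while least squares over all functions obeying the same bound fits all of the noise.**

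## I. Introduction

The highly adaptive lasso of Benkeser and van der Laan [1] regresses an outcome on indicator functions with knots at the observations. The $L_1$-norm of the coefficients, which is the variation norm of the fit, is constrained to be at most $M$. The suggestion in [1] is to cross-validate over values of $M$ that run all the way up to a perfect fit. This raises a basic question: how far can the bound be raised before the estimator fails, and what is its error beyond that point?

Existing theory gives rates of convergence for a fixed bound. The rate of [1] was improved to $n^{-1/3}$, up to logarithms, in [2]. Fang, Guntuboyina and Sen [3] obtained squared error $O(n^{-2/3}(\log n)^{(2d-1)/3})$ on a lattice. These results concern least squares over the whole function class. Munch et al. [4] distinguished that estimator from the one with knots at the data, and analyzed the latter under an added smoothness condition. Related rates appear in [5], [6]. To our knowledge, no exact limit of the prediction error of HAL is available for $d\ge2$.

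Exact limits are known for the lasso with Gaussian or rotationally invariant designs [7], [8], and for randomly signed designs that are delocalized at scale $n^{-1/2+o(1)}$ [9], [10]. The HAL design is a matrix of zeros and ones determined by $d$ permutations, and these results do not cover it. For overfitting in fixed dimension there are inconsistency theorems [11], [12], a detailed univariate analysis [13], and predictions based on a Gaussian surrogate for the design [14].

We show that HAL nevertheless has an exact limit. Rescale the bound $M_n$ as

$$m_n=\frac{a_nM_n}{n},\qquad a_n=\frac{(\log n)^{d-1}}{2\pi^{d-1}(d-1)!}.$$

For $\theta>0$, a standard normal $G$ and noise variance $\sigma^2$, put

$$\rho=P(|G|>\theta),\qquad \ell=E(|G|-\theta)_+,\qquad R=\frac{\sigma^2\rho^2}{\rho(1-\rho)+\theta\ell}.\tag{1}$$

Suppose that $m_n\to m\in(0,\infty)$ and that $\theta$ solves $\ell\sqrt R=m$. Then, in the limit, HAL uses a fraction $\rho$ of its $d$-way basis functions, and its error at a new point is $N(0,R)$.

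Section II develops the tools, and Section III proves this result. Section IV treats the two ends of the path and compares HAL with least squares over the whole class. Section V illustrates the limit, and Section VI concludes.

## II. Theoretical Framework

### A. Setting and conventions

We observe $n$ independent copies of $(X,Y)\sim P_0$, with empirical distribution $P_n$. We assume throughout that

(A1) $X$ has a Lebesgue density on $\mathbb R^d$, where $d\ge2$ is fixed;

(A2) $Y=\psi_0(X)+\epsilon$, where $\psi_0\in L_2(P_0)$, $\epsilon\sim N(0,\sigma^2)$ is independent of $X$, and $\sigma>0$.

For nonempty $s\subset[d]=\{1,\dots,d\}$, let $\phi_{s,j}(x)=I(x_s\ge X_{j,s})$. The HAL estimator $\psi_n=\beta_0+\sum_{s,j}\beta_{s,j}\phi_{s,j}$ is any measurable minimizer of squared error subject to $|\beta_0|+\sum|\beta_{s,j}|\le M_n$.

We embed the sample in $N=n/q$ independent observations, where $1/q\ge2$ is a fixed integer. The observed indices form a uniformly random set $\mathcal T$ of size $n$. We call $X_1,\dots,X_N$ the *design* and $T_i=I(i\in\mathcal T)$ the *labels*. Functions are identified with their vectors of values. We write $\langle u,v\rangle=n^{-1}\sum u_iv_i$, with norm $\|\cdot\|$, and $u\approx v$ if $\|u-v\|\to0$ in probability. Limits of random quantities are in probability, and we ignore events whose probability tends to zero.

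A *small family* has $e^{o(N)}$ members and is determined by the design and labels. Subspaces in a small family must also have dimension $o(N)$.

### B. The design matrix

Let $\Phi_s=(\phi_{s,j}(X_i))_{i,j\le N}$, let $\Phi_\emptyset$ be the matrix of ones, and put

$$A=\Phi_{[d]}/a_n,\qquad \mathcal K=\begin{pmatrix}0&-A\\A^\top&0\end{pmatrix}.$$

A sequence of matrices $B$ with $O(N)$ rows and columns is *tight* if, for every $t_N\to\infty$, only $o_P(N)$ of its singular values exceed $t_N$. It is *flat* if its operator norm is bounded and $E\sum|B_{ij}|^4=o(N)$. Given the norm bound, flatness is equivalent to the expected number of entries with modulus above $\delta$ being $o(N)$ for each $\delta>0$.

*Lemma 1:* (a) For $s\ne\emptyset$, $\Phi_s/(\log N)^{|s|-1}$ is tight.

(b) If $g$ is continuous on $\mathbb R\cup\{\infty\}$ and $\mathsf c(g)$ is its mean under the standard Cauchy law, then $g(-\mathrm i\mathcal K)-\mathsf c(g)I$ is flat.

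The moment expansion below follows the one used for random Fourier matrices in [15], where crossing terms vanish as the dimension grows. Cauchy limits for other skew kernels appear in [16], [17].

*Proof:* We use a standard stability fact. If Hermitian $H,H'$ differ by a matrix of rank at most $\delta N$ plus one of squared Frobenius norm at most $\delta N$, then $N^{-1}\|g(H)-g(H')\|_F^2\to0$ uniformly as $\delta\to0$. For resolvents this follows from the resolvent identity, and it extends to $g$ by the Stone–Weierstrass theorem.

*Truncation.* First let $X$ be uniform on $[0,1]^d$. Let $K_t$ have entries $\prod_{l\in t}\frac12\mathrm{sign}(X_{il}-X_{jl})$. Almost surely,

$$\Phi_s=\sum_{t\subset s}2^{-|s\setminus t|}K_t+(1-2^{-|s|})I.\tag{2}$$

By the Fourier series of the sign function, the Hermitian matrix $H=\mathrm i^dK_{[d]}/a_n$ has kernel

$$\frac1N\sum_{k\in(\mathbb Z+1/2)^d}x_ke^{2\pi\mathrm ik\cdot(x-u)},\qquad x_k=\frac{N}{a_n\prod_l2\pi k_l}.$$

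Summing over $k_d$ and comparing the remaining harmonic sums with integrals shows that $\{k:\prod|k_l|\le y\}$ has $(1+o(1))2^dy(\log y)^{d-1}/(d-1)!$ elements. It also shows that the *shape* $(\log|k_l|/\log y)_l$ of a uniformly chosen element is asymptotically uniform on the unit simplex. The count and partial summation give

$$\frac1N\#\{k:|x_k|\ge t\}\to\frac2{\pi t},\qquad\frac1N\sum_{|x_k|<t}x_k^2\to\frac{2t}\pi.$$

Fix $\tau>1$, and let $H_\tau$ retain the frequencies in $\Gamma=\{k:1/\tau\le|x_k|\le\tau\}$. The terms with larger $|x_k|$ form a matrix of rank $O(N/\tau)$. Those with smaller $|x_k|$ have expected squared Frobenius norm $O(N/\tau)$ by Parseval's identity, and similarly $E\|H_\tau\|_F^2=O(\tau N)$. All three parts have zero diagonal, by the symmetry $k_1\mapsto-k_1$. Thus $H$ is tight. This argument works in every dimension, including one, so (2) gives (a).

*Moments.* Expand $N^{-1}E\,\mathrm{tr}H_\tau^p$ over closed walks, grouped by the partition that records which sample indices coincide. A partition with $v$ blocks defines a connected multigraph with $p$ edges and even degrees. Integrating over the design retains the assignments of frequencies in $\Gamma$ to edges that are conserved at every vertex. The partition contributes

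$$(1+o(1))N^{v-1-p}\sum\prod_ex_{k_e}.$$

The $p-v+1$ frequencies off a spanning tree determine the others, and $|\Gamma|$ has order $N$.

If the partition is crossing, two distinct vertices are visited in the order $j,l,j,l$. Every cut separating them has at least four edges. Some tree edge therefore carries a signed sum of at least three of the free frequencies. Choose these independently and uniformly from $\Gamma$. Because $d\ge2$, their limiting shapes differ in every coordinate almost surely. The limiting shape of the sum is then their coordinatewise maximum, whose coordinates add to more than one. So the sum lies outside $\Gamma$ with probability tending to one, and the contribution is $o(1)$.

If the partition is noncrossing, the graph is a tree of cycles with one frequency per cycle. A cycle of length $j$ contributes the factor $\int x^jd\nu_\tau$, where $d\nu_\tau=I(1/\tau\le|x|\le\tau)\,dx/(\pi x^2)$. These products sum to the moments of the compactly supported free compound Poisson law $\mu_\tau$ [18]. Its Stieltjes transform $S(z)=\int(z-x)^{-1}d\mu_\tau$ satisfies $z=1/S+\int x(1-xS)^{-1}d\nu_\tau$. By symmetry $S(\mathrm iy)=-\mathrm it$ for some $t>0$, so

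$$y=1/t-(2/\pi)\{\arctan(t\tau)-\arctan(t/\tau)\}.$$

Hence $1/(y+1)\le t\le1/y$, and $t\to1/(y+1)$ as $\tau\to\infty$. That is, $\mu_\tau$ tends to the standard Cauchy law.

The same expansion gives $E\sum_{j\ne l}|(H_\tau^p)_{jl}|^4=o(N)$, since only crossing partitions occur. It also gives $N^{-1}E\sum_j(H_\tau^p)_{jj}^2\to(\int x^pd\mu_\tau)^2$, since the noncrossing partitions split into one for each half of the walk. So the expected number of entries of $H_\tau^p-(\int x^pd\mu_\tau)I$ with modulus above $\delta$ is $o(N)$. Approximate $g$ by polynomials on the support of $\mu_\tau$, and then let $\tau\to\infty$ using stability. This shows that $g(H)-\mathsf c(g)I$ is flat.

By (2), $(\log N)(A-K_{[d]}/a_n)$ is tight, so stability lets us replace $A$ by $K_{[d]}/a_n$. Then $-\mathrm i\mathcal K=J\otimes H$ for a fixed Hermitian $2\times2$ matrix $J$ with eigenvalues $\pm1$, and (b) follows.

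*General densities.* After increasing transformations of the coordinates, $X$ lies in $[0,1]^d$. Suppose that its density is constant on the cubes of a grid. By rejection sampling the design is a subset of $O(N)$ uniform points, which gives (a). A block of $\Phi_{[d]}$ linking two different cubes is zero or a submatrix of some $\Phi_s$ with $s\ne[d]$. It can be dropped by (a) and stability. The diagonal blocks are uniform cases, and $a_{cN}/a_N\to1$ for each $c>0$. This gives (b).

Finally, any density is within $\delta$ in $L_1$ of such a density. Coupling the two designs changes the matrices by rank at most $2\delta N+o_P(N)$, and we let $\delta\to0$. □

The submatrix $A_{\mathcal T\mathcal T}$ is invertible, being triangular when the points are ordered by their first coordinate. By (b), applied to the observed sample, its limiting singular value law has no atom at zero. Thus $A_{\mathcal T\mathcal T}^{-1}$ is also tight.

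### C. An approximate solution of the lasso equations

We use a memory-free message passing iteration of the kind studied in [9], [19], [20]. As in [7], its purpose is to construct an approximate optimizer. We have only flatness to work with, so we prove the required Gaussian limit directly.

*Lemma 2:* Let $\omega$ be a standard normal vector and $B_0,\dots,B_k$ nonrandom flat matrices. Let $D_1,\dots,D_k$ be diagonal with bounded entries. Suppose that their diagonals are smooth $O(1)$-Lipschitz functions of $\omega$, in Euclidean norm, and that $\|ED_a\|_F^2=o(N)$. Then $W=B_0D_1B_1\cdots D_kB_k$ is flat.

*Proof:* We use induction on $k$. For nonrandom $U$ of bounded norm, write $WU=L_aD_aL_a'$, where the shorter product $L_a$ is flat. Then

$$|\nabla(WU)_{il}|^2\le C\sum_a\sum_j(L_a)_{ij}^2(L_a')_{jl}^2.$$

The entrywise square of $L_a'$ has bounded operator norm. The $L_4$ Gaussian Poincaré inequality therefore gives

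$$E\sum_{i,l}|(WU-EWU)_{il}|^4\le C\sum_aE\sum_{i,j}(L_a)_{ij}^4=o(N).\tag{3}$$

Now write $W=B_0D_1W'$ and take $U=(EW)^\top B_0$, so that $\|EW\|_F^2=\sum_iE\{(D_1)_{ii}(W'U)_{ii}\}$. The covariances in this sum total $o(N)$, by (3) for $W'$. The products of means total $o(N)$ by hypothesis. So $EW$ is flat, and (3) with $U=I$ completes the proof. □

Let $h_1(z,\epsilon,T)$ and $h_2(z,T)$ be Lipschitz and odd for each value of $T$, and let primes denote derivatives in $z$. Take independent $Z\sim N(0,R)$, $\epsilon\sim N(0,\sigma^2)$ and $T\sim\text{Bernoulli}(q)$. Suppose that $R>0$ and $\kappa\in(0,1)$ satisfy

$$Eh_1'=Eh_2'=\kappa,\qquad Eh_1^2+Eh_2^2=2\kappa R,\qquad Eh_1'^2+Eh_2'^2<2\kappa.\tag{4}$$

Put $F_c=h_c-\kappa z$. Starting from independent $N(0,R)$ entries, define $z^t=(z_1^t,z_2^t)\in\mathbb R^{2N}$ by

$$z^{t+1}=QF(z^t),\qquad Q=\{I-\kappa(I+\mathcal K)\}^{-1}(I+\mathcal K),$$

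where $F$ applies $F_c(\cdot,\epsilon_i,T_i)$ to entry $i$ of block $c$. In this iteration we use independent Bernoulli labels, coupled to differ from the true labels in $o_P(N)$ places.

We have $Q=\mu(-\mathrm i\mathcal K)$ for $\mu(x)=(1+\mathrm ix)/(1-\kappa-\mathrm i\kappa x)$. This function is bounded and analytic in the upper half-plane and vanishes at $\mathrm i$, so $\mathsf c(\mu)=\mathsf c(\mu^2)=0$. Direct integration gives $\mathsf c(|\mu|^2)=1/\{\kappa(1-\kappa)\}$. Also $Q\Sigma Q^\top=Q^2\Sigma$ for $\Sigma=\mathrm{diag}(I,-I)$. By Lemma 1, for any constants $\gamma_1,\gamma_2$,

$$Q\quad\text{and}\quad Q\,\mathrm{diag}(\gamma_1I,\gamma_2I)Q^\top-\frac{\gamma_1+\gamma_2}{2\kappa(1-\kappa)}I\quad\text{are flat.}\tag{5}$$

Run the iteration twice, with the same labels and independent copies of $(\epsilon,z^0)$. Generate the inputs at point $i$ from a standard normal vector $\omega_i$, using one coordinate for each input. Let $u,v$ index iterates of either run, with $u+1$ the successor of $u$. For positive times, define centered jointly normal variables $Z^u$, independent of $\omega_1$, by

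$$EZ^{u+1}Z^{v+1}=\frac{\gamma_1+\gamma_2}{2\kappa(1-\kappa)},\qquad\gamma_c=EF_c^uF_c^v.$$

Here $F_c^u$ is $F_c$ evaluated at $Z^u$ and the inputs of its run in $\omega_1$. At time zero the initial input of block $c$ replaces $Z^u$. By (4) and Stein's identity, every $Z^u$ has variance $R$.

*Lemma 3:* For fixed $u,v$ of positive time and $c=1,2$, the empirical law of $(z_{c,i}^u,z_{c,i}^v,\omega_i)_{i\le N}$ converges, with its second moments, to the law of $(Z^u,Z^v,\omega_1)$.

*Proof:* Passing to subsequences, we may assume that (5) holds for the realized design, and condition on it. Suppose first that each $F_c^u$ is replaced by a smooth function of $(z,\omega_i)$ with bounded first and second derivatives, the same arguments and oddness, and $E\partial_zF_c^u=0$. Write $z^{u+1}=Qf^u$ and $D^u=\mathrm{diag}(\partial_zF^u)$. At time zero $f^u$ is a function of the inputs alone, and $D^u=0$. All of these vectors are centered and $O(1)$-Lipschitz in $\omega$.

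We prove by induction on time that

(i) $D^u$ satisfies the hypotheses of Lemma 2;

(ii) $\mathrm{Cov}(z^{u+1},z^{v+1})-E(Z^{u+1}Z^{v+1})I$ is flat.

At time zero, (ii) is (5).

Suppose that (i) holds for $u$ and its predecessors, and let $B$ be nonrandom and flat. The products $W=B,\ BD^uQ,\ BD^uQD^{u-1}Q,\dots$ are flat by Lemma 2. The chain rule gives

$$\|\nabla^2(Bf^u)_j\|_{\rm op}\le C\sum_W\max_l|W_{jl}|.$$

It also writes $\nabla(Bf^u)$ as a sum of these products, each multiplied by a bounded matrix with $O(1)$ nonzero entries per row and column. So $\mathrm{Cov}(Bf^u,\omega)=E\nabla(Bf^u)$ is flat.

By Chatterjee's inequality [21, Theorem 2.2], the total variation distance between a $C^2$ function $g(\omega)$ with finite fourth moment and the normal law with the same mean and variance is at most

$$2\sqrt5\,(E|\nabla g|^4)^{1/4}(E\|\nabla^2g\|_{\rm op}^4)^{1/4}/\mathrm{Var}\,g.$$

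Apply this to linear combinations, noting that those with vanishing variance have degenerate normal limits. We conclude that, uniformly outside a set of $o(N)$ indices, any fixed number of coordinates of such vectors $Bf^u$ are asymptotically jointly normal and independent of any fixed number of the $\omega_i$.

Now assume (i) and (ii) before time $t$. Taking $B=Q$ identifies the limiting joint laws of the coordinates of all iterates up to time $t$. Since $E\partial_zF^u_c=0$, we obtain (i) at time $t$. For $u,v$ of time at most $t$, set

$$B=\mathrm{Cov}(f^u,f^v)-\mathrm{diag}(\gamma_1I,\gamma_2I).$$

Outside $o(N)$ rows and columns, its entries tend to zero uniformly. For entries linking the two blocks at the same point, this uses that $F_2$ is odd in $z$ and free of $\epsilon$. The norm of $B$ is bounded by the Poincaré inequality, so $B$ is flat. Therefore

$$\|B\|_F^2=\sum_jE\{f_j^u(Bf^v)_j\}+o(N).$$

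For all but $o(N)$ indices, $(Bf^v)_j$ is asymptotically a multiple of $z_j^u$ plus a variable independent of $z_j^u$ and the inputs at that point. At time zero it is simply independent of those inputs. Since $EF_c^u=0$ and, at positive times, $EZ^uF_c^u=0$, we get $\|B\|_F^2=o(N)$. Now (5) gives (ii). Gaussian concentration and bounded fourth moments then yield the lemma for smooth functions.

For the actual $F_c^u$, choose at each step a smooth compactly supported approximation with the same arguments and oddness, within $\delta$ in $L_2$ of the current Gaussian law. Subtract the multiple of $z$ that makes its mean derivative zero. As $\delta\to0$, these multiples vanish and the covariances converge. The matrix $Q$ is bounded, and $F$ is Lipschitz in $z$, almost everywhere continuous and of linear growth. So, by induction, the two sets of iterates differ in $\|\cdot\|$ by $o_P(1)$ plus a quantity that vanishes with $\delta$. □

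*Proposition 1:* Under (4), there are random $z_1,z_2\in\mathbb R^N$ and a matrix $\bar A$, determined by the design, with $\mathrm{rank}(A-\bar A)=o(N)$, such that the following hold for $w=h_1(z_1,\epsilon,T)$ and $b=h_2(z_2,T)$.

(a) $\bar Ab\approx w-z_1$ and $\bar A^\top w\approx z_2-b$.

(b) The empirical law of $(z_c,\epsilon,T)$ converges, with second moments, to that of $(Z,\epsilon,T)$.

(c) For any interval $J$, $\#\{j\in S:z_{2,j}\in J\}=P(Z\in J)|S|+o_P(N)$, uniformly over any small family of sets $S$.

(d) The projections satisfy $\Pi_Vw\approx0$, uniformly over any small family of subspaces $V$.

*Proof:* For centered jointly normal $Z,Z'$ of equal variance, a Hermite expansion gives $E\{F_c(Z)-F_c(Z')\}^2\le EF_c'^2\,E(Z-Z')^2$. Hence

$$E(Z^{t+2}-Z^{t+1})^2\le\frac{Eh_1'^2+Eh_2'^2-2\kappa^2}{2\kappa(1-\kappa)}\,E(Z^{t+1}-Z^t)^2,$$

and the factor is less than one by (4). By Lemma 3, there are $\alpha<1$ and $t_N\to\infty$ such that $\|z^{t+1}-z^t\|\le C\alpha^t$ for all $t\le t_N$. Put $z=z^{t_N}$. It suffices to prove (b)–(d) for each fixed $z^t$, with a bounded Lipschitz function $g$ in place of the indicator in (c).

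Part (b) is Lemma 3, and it shows that restoring the true labels has a negligible effect. Given the design and labels, $z^t$ and $h(z^t)$ are odd Lipschitz functions of a Gaussian vector. Their projections on $V$ have expected squared Euclidean norm $O(\dim V)$. Gaussian concentration and a union bound give (d), and the same statement for $z$ and $b$.

In the same way, $\sum_{j\in S}g(z_{2,j}^t)$ is uniformly within $o_P(N)$ of its conditional mean. By oddness and induction, the variables $Z^u$ of the two runs are independent. Since the runs are conditionally independent copies, Lemma 3 gives

$$\sum_j\big[E\{g(z_{2,j}^t)\mid\text{design, labels}\}-Eg(Z)\big]^2=o_P(N),$$

which proves (c).

Finally, $\xi=\kappa z+F(z^{t_N-1})$ satisfies $\mathcal K\xi=z-\xi$, and $\|\xi-(w,b)\|\le\delta_N$ for some nonrandom $\delta_N\to0$. Obtain $\bar A$ by setting the singular values of $A$ above $\delta_N^{-1/2}$ to zero. The corresponding $\bar{\mathcal K}$ equals $(I-\Pi_V)\mathcal K$ with $\dim V=o(N)$. Thus

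$$\bar{\mathcal K}(w,b)\approx\bar{\mathcal K}\xi=(I-\Pi_V)(z-\xi)\approx z-(w,b),$$

which is (a). □

### D. Low-dimensional perturbations

An approximate solution need not be close to an exact one, because $A$ has both very large and very small singular values. The next lemmas bridge this gap.

Call a random vector *thin* if it is within $o_P(1)$ of some member of a small family of subspaces. Say that it *vanishes in measure* if, for each $\delta>0$, only $o_P(N)$ of its entries exceed $\delta$ in modulus.

*Lemma 4:* Vectors that vanish in measure are thin. So are sums of thin vectors, and their images under tight matrices determined by the design and labels. If $u$ is thin, there is $u'\approx u$ such that, for each $\delta$, the sets $\{j:u_j'>\delta\}$ and $\{j:u_j'<-\delta\}$ belong to a small family. The resulting families depend on the labels only if the given families or matrices do.

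*Proof:* A vector that vanishes in measure is close to one of $e^{o(N)}$ coordinate subspaces of dimension $o(N)$. The claim for sums is immediate. If $u$ is within $\delta_N$ of $V$, then $Bu$ is within $\delta_N^{1/2}$ of the span of $BV$ and the left singular vectors of $B$ with singular values above $\delta_N^{-1/2}$. Finally, take $u'=\Pi_Vu$. The sets $\{j:v_j>\delta\}$, $v\in V$, have VC dimension at most $\dim V+1$, so Sauer's lemma applies. □

*Lemma 5:* Let $\epsilon\sim N(0,\sigma^2I_n)$. Let $(\mathcal C,V)$ range over a small family of pairs, with $\mathcal C\subset\mathbb R^n$ compact, convex and symmetric, and $V$ a subspace. Then $\mathrm{dist}(\epsilon,\mathcal C)-\mathrm{dist}(\epsilon,\mathcal C+V)\to0$ uniformly.

*Proof:* Let $\chi(v)=\max_{c\in\mathcal C}\langle v,c\rangle$. The first distance is the maximum of $\langle v,\epsilon\rangle-\chi(v)$ over $\|v\|\le1$. The second is the same maximum with the added constraint $v\perp V$. When $\|\epsilon\|\le2\sigma$, the first is attained in $U=\{v:\|v\|\le1,\ \chi(v)\le2\sigma\}$.

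Fix $\alpha\in(0,1)$ and cover $\Pi_VU$ by at most $(3/\alpha)^{\dim V}$ translates of $\alpha\Pi_VU$. Let $U_l$ be their preimages in $U$, and put $\Lambda_l(y)=\max_{v\in U_l}\{\langle v,y\rangle-\chi(v)\}$. By Gaussian concentration, $\Lambda_l(\epsilon)-\Lambda_l(-\epsilon)\to0$ uniformly over $l$ and the family.

Choose $l$ with $\Lambda_l(\epsilon)=\mathrm{dist}(\epsilon,\mathcal C)$, and let $v,v'\in U_l$ be maximizers for $\epsilon$ and $-\epsilon$. Then $\Pi_V(v-v')/2=\alpha\Pi_Vk$ for some $k\in U$. The vector $\{(v-v')/2-\alpha k\}/(1+\alpha)$ is feasible for the second maximum. Since $\chi$ is a seminorm, its value there is at least $\{\mathrm{dist}(\epsilon,\mathcal C)-4\alpha\sigma-o_P(1)\}/(1+\alpha)$. Let $\alpha\to0$. □

*Lemma 6:* If $M_n\to\infty$, some combination $\psi^*$ of the HAL basis functions has coefficient norm $o(M_n)$ and satisfies $P_n(\psi^*-\psi_0)^2\to0$.

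*Proof:* Suppose that $g\in L_2(P_0)$ is orthogonal to $I(\cdot\ge u)$ for every $u$ in the support of $X$. Then $g$ has zero $P_0$-integral over each cube with all corners in the support. Such cubes shrink regularly to every Lebesgue density point of the support, so $g=0$ almost surely by Lebesgue differentiation. These indicators therefore span a dense subspace. Approximate $\psi_0$ by a finite combination, move each knot to the nearest observation, and apply the Glivenko–Cantelli theorem. Then let the approximation improve sufficiently slowly. □

## III. The limit of the highly adaptive lasso path

Write $\lambda=\theta\sqrt R$ and $\eta(z)=\mathrm{sign}(z)(|z|-\lambda)_+$. Let $\hat b_j=a_n\beta_{[d],j}$ be the rescaled $d$-way coefficients of $\psi_n$, extended by zero off $\mathcal T$.

*Theorem 1:* Assume (A1), (A2) and $m_n\to m\in(0,\infty)$. With the notation of (1), the equation $\ell\sqrt R=m$ has a unique solution $\theta$, and the following limits hold in probability.

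(i) The training error satisfies $P_n(Y-\psi_n)^2\to(1-\rho)^2(\sigma^2+R)$.

(ii) The empirical law of $(\hat b_j)_{j\in\mathcal T}$ converges to the law of $\eta(\sqrt RG)$. The fraction of these coefficients that are nonzero converges to $\rho$.

(iii) For every bounded continuous $g$,

$$\int g\{\psi_n(x)-\psi_0(x)\}\,dP_0(x)\to Eg(\sqrt RG).$$

*Proof:* The function $\ell\sqrt R$ is continuous in $\theta$, with limits $\infty$ at zero and $0$ at infinity. Fix any solution. Uniqueness will follow from (ii), which identifies $\rho$.

For $s\ne[d]$, the entries of $(\log n)^{d-2}\beta_s$ have average modulus $O(m_n/\log n)$. By Lemmas 1 and 4, whenever $m_n=o(\log n)$,

$$\psi_n-\psi_0-A\hat b\ \text{ is thin, for a family determined by the design alone.}\tag{6}$$

Take $N=2n$, $h_1=\rho T(z+\epsilon)$ and $h_2=T\eta(z)$. Stein's identity gives $E(|G|-\theta)_+^2=\rho-\theta\ell$, so (1) implies (4) with $\kappa=\rho/2$. The vectors $w$ and $b$ of Proposition 1 vanish off $\mathcal T$. In the first two steps we restrict all vectors and matrices to $\mathcal T$.

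*Step 1: fitted values.* Put $r=(1-\rho)(z_1+\epsilon)$, a positive multiple of $w$. Proposition 1 gives

$$\epsilon-\bar Ab\approx r,\qquad\frac1n\sum|b_j|\to m,\qquad\langle w,\epsilon-r\rangle=\langle z_2-b,b\rangle+o_P(1)\to\lambda m.\tag{7}$$

The feasible fits form the symmetric convex hull $\mathcal C$ of $nm_n$ times the columns of $A$ and of $\Phi_s/a_n$, $s\ne[d]$. Define $\mathcal C'$ by replacing $A$ with $\bar A$, and each of the other matrices with one of operator norm $o(1)$. By Lemma 1, these changes can be given rank $o(n)$.

The entries of $z_2-b$ lie in $[-\lambda,\lambda]$. So all but $o(n)$ of the new columns $c$ satisfy $|\sum_iw_ic_i|\le\lambda+o(1)$. Define $\mathcal C''$ by deleting the exceptions. Let $V$ be spanned by the ranges of the changes, the deleted columns and $\psi_0$. Then $(\mathcal C'',V)$ belongs to a small family, and

$$\mathcal C+V=\mathcal C'+V=\mathcal C''+V=:\mathcal D.$$

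By (7), $\bar Ab$ is within $o_P(1)$ of $\mathcal C'$, so $\mathrm{dist}(\epsilon,\mathcal D)\le\|r\|+o_P(1)$. In the other direction,

$$\mathrm{dist}(\epsilon,\mathcal C'')\ge\frac{\langle w,\epsilon\rangle-\lambda m}{\|w\|}-o_P(1)=\|r\|-o_P(1).$$

By Lemma 5, the distances from $\epsilon$ to $\mathcal D$ and to $\mathcal C$ both equal $\|r\|+o_P(1)$.

Shrinking the closest point of $\mathcal C$ by a factor $1-o(1)$ and adding $\psi^*$ from Lemma 6 shows that $\|Y-\psi_n\|\le\|r\|+o_P(1)$. Thus $\psi_n-\psi_0\in\mathcal D$ and $\bar Ab$ both nearly minimize the distance from $\epsilon$ to the convex set $\mathcal D$. The parallelogram law gives

$$\psi_n-\psi_0\approx\bar Ab,\qquad Y-\psi_n\approx r\qquad\text{on }\mathcal T.\tag{8}$$

This proves (i).

*Step 2: coefficients.* Let $\hat w=\rho(Y-\psi_n)/(1-\rho)$, so that $\hat w\approx w$. Let $\hat\lambda$ be the maximum of $|\sum_i\hat w_ic_i|$ over the original columns. By optimality, $\psi_n$ maximizes $\langle\hat w,\cdot\rangle$ over $\mathcal C$, so $\langle\hat w,\psi_n\rangle=\hat\lambda m_n$. Proposition 1(d) gives $\langle w,\psi_0\rangle\to0$, and then (7) and (8) give $\hat\lambda\to\lambda>0$. Only columns that attain $\hat\lambda$ can have nonzero coefficients.

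The vector

$$e=A^\top\hat w-(z_2-b)\approx A^\top(\hat w-w)+(A-\bar A)^\top w$$

is thin. Take $e'\approx e$ from Lemma 4, and let $S=\{j:e_j'>\delta\}$. By Proposition 1(c), $z_{2,j}>\lambda$ for $\rho|S|/2+o_P(n)$ indices in $S$. At each of them $e_j\le\hat\lambda-\lambda$, so $e_j'-e_j>\delta/2$. This can happen at only $o_P(n)$ indices, whence $|S|=o_P(n)$. The same holds for $-e$, so $e$ vanishes in measure. Consequently, for each $\lambda'<\lambda$,

$$\hat b_j=b_j=0\ \text{ for all but }o_P(n)\text{ of the indices with }|z_{2,j}|<\lambda'.\tag{9}$$

By (6) and (8), $A(\hat b-b)$ is thin. Since $A_{\mathcal T\mathcal T}^{-1}$ is tight, $\hat b-b$ is thin. Repeat the preceding argument, using (9) and the interval $(-\lambda/2,\lambda/2)$. It shows that $\hat b-b$ vanishes in measure. This gives the limiting law in (ii), and a fraction of nonzero coefficients of at least $\rho-o_P(1)$. Letting $\lambda'\uparrow\lambda$ in (9) gives the matching upper bound.

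*Step 3: new points.* Return to all $N$ points, and put $u=\psi_n-\psi_0-\bar Ab$. Since $\hat b-b$ vanishes in measure, (6) and Lemma 4 show that $u$ is thin for a family determined by the design alone. The level sets of the corresponding $u'$ therefore lie in a small family that is independent of $\mathcal T$. By Hoeffding's inequality, each set in that family has half of its elements in $\mathcal T$, up to a uniform $o_P(N)$. But $u\approx0$ on $\mathcal T$ by (8). So $u$ vanishes in measure.

Off $\mathcal T$ we have $\bar Ab\approx-z_1$. The average of $g(\psi_n-\psi_0)$ over those points thus tends to $Eg(\sqrt RG)$. They form a sample independent of the data, which proves (iii). □

Theorem 1 concerns the exact minimizer, and it does not require $\psi_0$ to have finite variation. Part (iii) gives the limiting risk for every bounded continuous loss, and it implies $\|\psi_n-\psi_0\|_{P_0}^2\ge R-o_P(1)$.

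## IV. The two ends of the path

*Theorem 2:* Assume (A1), (A2) and $M_n\to\infty$.

(a) $P_n(\psi_n-\psi_0)^2\to0$ if and only if $M_n=o\{n/(\log n)^{d-1}\}$. In that case, also $P_0\min\{(\psi_n-\psi_0)^2,1\}\to0$.

(b) If $m_n\to\infty$, the training error tends to zero. If in addition $m_n=o(\log n)$, then $\|\psi_n-\psi_0\|_{P_0}\to\infty$.

(c) For $d=2$, the perfect fit of least coefficient norm satisfies $\|\psi_n-\psi_0\|_{P_0}\to\infty$.

*Proof:* Take $N=2n$ and $u=\psi_n-\psi_0$. Suppose that $m_n\to0$. Then $\hat b$ vanishes in measure, and $u$ is thin by (6). On $\mathcal T$, Gaussian concentration gives $\langle\epsilon,u\rangle=o_P(1)(1+\|u\|)$. Comparison with $\psi^*$ gives $\|u\|^2\le2\langle\epsilon,u\rangle+o_P(1)$. So $u\approx0$ on $\mathcal T$, and Step 3 above gives the claim for new points.

The training error is nonincreasing in the bound, and its limit in Theorem 1 is at most $(1-\rho)\sigma^2$. Consistency would force it to tend to $\sigma^2$, which proves necessity in (a). Letting $m\to\infty$ proves the first claim in (b).

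For the second claim, fix $\delta\in(0,1)$. Condition (4) holds for

$$h_1=(1-\delta)T(z+\epsilon)+\delta(1-T)z,\qquad h_2=Tz,\qquad\kappa=\tfrac12,\qquad R=\frac{\sigma^2(1-\delta)}{2\delta}.$$

Let $B$ consist of the columns of $\bar A$ in $\mathcal T$. Then $B^\top w\approx0$. Since $A_{\mathcal T\mathcal T}^{-1}$ is tight, $B$ has only $o_P(N)$ singular values below any $t_N\to0$. Taking $t_N\to0$ slowly and using Proposition 1(d), we see that $w$ has negligible projection on the range of $B$. By (6), the component of $u$ orthogonal to that range is thin. Hence $\langle w,u\rangle=o_P(1)(1+\|u\|)$.

On $\mathcal T$ we have $u\approx\epsilon$, which contributes $(1-\delta)\sigma^2+o_P(1)$ to this inner product. Off $\mathcal T$, the squared norm of $w$ tends to $\sigma^2\delta(1-\delta)/2$. By the Cauchy–Schwarz inequality, the mean of $u^2$ off $\mathcal T$ is at least $2\sigma^2(1-\delta)/\delta-o_P(1)$. As $\delta$ is arbitrary, this mean diverges. By Markov's inequality, so does its conditional expectation $\|u\|_{P_0}^2$.

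For (c), take a fit with $m_n\to\infty$ and $m_n=o(\log n)$. When $d=2$ its coefficient norm is $o(n)$. Its residuals $r_i$ can be interpolated by the basis functions in $x_1$ at an added cost of at most $2\sum|r_i|=o_P(n)$. The least-norm perfect fit is therefore a HAL solution for a nonrandom bound to which (b) applies. □

In [1], HAL is identified with the least squares estimator $\tilde\psi_n$ over all cadlag functions on a box with variation norm at most $M_n$. The two are known to differ in general [3], [4]. At large bounds they can behave in opposite ways.

*Theorem 3:* Assume (A1) and (A2), with $X$ supported in a box. There are bounds $M_n$ for which $P_n(\psi_n-\psi_0)^2\to0$ while $P_n(Y-\tilde\psi_n)^2\to0$.

*Proof:* Fix $m>0$ and $\delta\in(0,1)$. For small $q$, choose $\theta$ with $\rho=q(1-\delta)$. Condition (4) holds for

$$h_1=(1-\delta)T(z+\epsilon),\qquad h_2=\eta(z),\qquad\kappa=\rho,\qquad R=\frac{\sigma^2(1-\delta)}{\delta+\theta\ell/\rho}.$$

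All $N$ points now serve as knots, which is allowed for $\tilde\psi_n$. On $\mathcal T$,

$$\|\epsilon-\bar Ab\|^2\to\delta^2(\sigma^2+R)\le\delta\sigma^2.$$

Since $\theta\ell\le\rho$, we also have $n^{-1}\sum|b_j|\to\ell\sqrt R/q\le\sigma/(\theta\sqrt\delta)$. This is less than $m$ once $q$ is small enough. By Lemmas 5 and 6, as in Step 1, the training error of $\tilde\psi_n$ at the bound $mn/a_n$ is at most $\delta\sigma^2+o_P(1)$. Let $m$ and $\delta$ tend to zero sufficiently slowly, and apply Theorem 2(a). □

## V. Illustration

Table I evaluates the formulas of Theorem 1. The same values apply to every $d\ge2$, every covariate density and every $\psi_0$.

TABLE I. LIMITS ALONG THE PATH FOR $\sigma=1$

| $\theta$ | Rescaled bound $m$ | Active fraction $\rho$ | Training error | Error variance $R$ |
|---|---|---|---|---|
| 2 | 0.0028 | 0.046 | 0.935 | 0.027 |
| 1 | 0.085 | 0.317 | 0.589 | 0.263 |
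| 0.5 | 0.371 | 0.617 | 0.275 | 0.877 |
| 0.1 | 1.71 | 0.920 | 0.044 | 5.90 |
| 0.02 | 4.33 | 0.984 | 0.008 | 31.0 |

As $m\to\infty$, we have $R\sim\pi m^2/2$, and the product of $R$ and the limiting training error tends to $\sigma^4/4$. The reason for the divergence is that only the $d$-way basis functions can fit noise at this cost, and there are exactly $n$ of them. Placing one knot at each observation thus puts HAL at the interpolation threshold associated with double descent [22].

As $m\to0$, $R$ has order $m^{2/3}\{\log(1/m)\}^{1/3}$. Formally substituting a fixed bound gives $n^{-2/3}(\log n)^{(2d-1)/3}$, which matches the rate of [3], including the logarithm. Theorem 1 does not cover that regime.

## VI. Conclusion

We have located the bound at which HAL stops being consistent and computed its limiting behavior on that scale. Several limitations remain. We assumed Gaussian noise of constant variance. For untruncated squared error we proved only that $R$ is an asymptotic lower bound, since large errors on sets of vanishing probability are not excluded. For $d\ge3$, Theorem 2(b) covers fits with vanishing training error, but we have not shown that it reaches the exact perfect fit. Finally, we give no rate for these limits. The separation between basis functions of different orders is only logarithmic, so convergence may be slow.
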